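# Size-Independent Local Convergence of Markov Chain Monte Carlo for Well-Specified Sparse Bayesian Image Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parametric dictionaries are usually highly coherent, which places them outside the standard guarantees for sparse Bayesian inference. We study signals built from compactly supported atoms, with independent sub-Gaussian contributions from overlapping patches and Gaussian noise of known precision. The data are assumed to follow this model. For images we prove that the posterior is locally determined at every noise level, uniformly over dictionaries, and that the minimum mean square error has a modulus of continuity independent of the image size. We then consider Metropolis–Hastings-within-Gibbs samplers that satisfy a small-set condition and start at bounded relative entropy per patch from the prior. Averaged over positions and sweeps, their local marginals approach the posterior ones within a number of sweeps that does not depend on the image size or the dictionary. A single run yields a nearly Bayes-optimal reconstruction. In three or more dimensions, locality and convergence hold outside an arbitrarily small set of noise levels. The number of sweeps is not explicit, and we do not bound the mixing time of the full chain.**

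***Index Terms*—Parametric dictionaries, Bayesian inference, Markov chain Monte Carlo, sparse representation, coherence, phase transitions.**

## I. Introduction

SPARSE models describe a signal through a few atoms of a dictionary. In a parametric dictionary the atoms are values $\phi(\boldsymbol\theta)$ of a known function, so the fitted positions, widths and decay times can be interpreted. Chaspari *et al.* [1] give each signal segment its own atom parameters, place priors on all unknowns, and explore the posterior with Markov chain Monte Carlo (MCMC). They study uniform ergodicity of their sampler, leave its rate aside, and suggest images as a further application.

In a whole image, atoms cross patch borders and all patches become coupled. Two questions arise. Does the number of MCMC sweeps needed for correct inference grow with the image? How much is lost by analyzing windows separately? Arguments based on near-orthogonality cannot answer them, since the coherences reported in [1] are about 0.999. We answer both for compactly supported atoms and data drawn from the model, with no condition on coherence.

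### Related Work

Polynomial-time guarantees for sparse posteriors typically constrain the design. Examples are restricted eigenvalue conditions [2], [3], spectral conditions [4], and restricted isometry or random designs [5], [6]. For dense random dictionaries, statistical physics predicts jumps of the minimum mean square error (MMSE) and whole parameter ranges in which local algorithms are trapped [7].

The closest work is that of El Alaoui and Montanari [8]. They show that local algorithms are asymptotically optimal on amenable graphs when a random fraction of the unknowns is revealed, for almost every value of that fraction. Such side information cannot be dropped in general, because synchronization on the square lattice has long-range order [9].

Imry and Ma [10] predicted, and Aizenman and Wehr [11] proved, that disorder rounds first-order transitions in two dimensions. Dario, Harel and Peled [12] gave quantitative versions. These results control prescribed spatial averages of the observable to which the disorder couples. Part (i) of our Theorem 4.1 is an information-theoretic form of their multiscale argument. Part (ii) is an area argument in the manner of [8], [13].

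Relative entropy was used as a Lyapunov function for lattice dynamics by Holley [14], and for inference before mixing by Liu *et al.* [15]. Lemmas 5.2 and 5.3 follow this idea. It shows that a chain approaches some local equilibrium, but does not identify that equilibrium with the posterior.

### Contributions

The following results hold for images that follow the model of Section II.

1. The MMSE has no jumps in the large-image limit. Separate processing of blocks of $R\times R$ patches loses at most $C/\sqrt{\log\log R}$ per patch (Theorem 4.1, Corollary 4.1).
2. On average over positions, the joint posterior of nearby atom indices, coefficients and parameters is determined by nearby data (Theorem 4.2). This requires no side information and no identifiability, and it holds at every noise level. The key is a deconvolution argument that passes from the posterior mean of the signal to the posterior law of the atoms.
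3. The samplers of Section III compute these local posteriors, and a nearly optimal reconstruction, with a number of patch updates linear in the image size (Theorems 5.1 and 5.2).

In higher dimensions, the last two results hold outside a small set of noise levels. Section VI discusses the limitations. All proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm TV}\in[0,1]$ for total variation distance, ${\rm KL}$ for relative entropy and $I$ for mutual information. A subscripted set denotes a restriction or a marginal. The letter $C$ denotes constants that depend only on the quantities $d,P,a,\ell,\gamma_0,\gamma_1$ introduced next, which we call the *basic constants*.

## II. Problem Formulation

### A. Overlapping Patches

Let $\Lambda\subset\mathbb Z^d$ be any set of $N$ patches, each holding $P$ samples. For $A\subset\Lambda$, let $A^+$ be the set of patches within sup-distance one of $A$. Patch $n$ carries a variable $\xi_n$ in a standard Borel space, with prior $\mu_n$, and contributes a vector $\mathbf v_n=\mathbf v_n(\xi_n)\in\mathbb R^{PN}$. We observe

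$$\mathbf x=\mathbf y+\gamma^{-1/2}\mathbf z,\qquad \mathbf y=\sum_{n\in\Lambda}\mathbf v_n(\xi_n).\tag{1}$$

The noise $\mathbf z$ is standard Gaussian and independent of $\xi$. The precision $\gamma$ is known and lies in an arbitrary fixed interval $[\gamma_0,\gamma_1]\subset(0,\infty)$.

### B. Probabilistic Assumptions

We assume throughout that:

- the $\xi_n$ are independent, with joint prior $\mu=\bigotimes_n\mu_n$;
- $\mathbf v_n$ vanishes outside $\{n\}^+$;
- $\mathbb E\exp(\|\mathbf v_n\|^2/a^2)\le2$.

The priors and the maps $\mathbf v_n$ may vary with $n$. Any bounded support radius reduces to this case by merging patches.

As in [1], $\xi_n$ may consist of $K$ parameter vectors, their hyperparameters, $L$ indices drawn with or without replacement, and $L$ coefficients, with

$$\mathbf v_n=\sum_{l=1}^L s_{nl}\,\phi_n(\boldsymbol\theta_{nk_{nl}}).$$

For unit-norm atoms and Gaussian coefficients, $a$ depends only on $L$ and the coefficient prior. It does not depend on $K$, on the number of parameters per atom, or on the shape of the atoms. A local blur, subsampling or mask can be absorbed into $\mathbf v_n$.

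### C. Objective

Let $\mathbb P$ be the law of $(\xi,\mathbf x)$ and $\pi_{\mathbf x}$ the posterior. Fix $\ell\ge1$, and let $W_n$ be the set of patches within sup-distance $\ell$ of $n$. We want to compute the marginals $\pi_{\mathbf x,W_n}$ and to attain

$${\rm mmse}(\gamma)=N^{-1}\,\mathbb E\|\mathbf y-\mathbb E[\mathbf y\mid\mathbf x]\|^2 .$$

## III. Inference With MCMC Sampling

### A. Patch Updates

Let $\mathbf u_n$ be the restriction of $\mathbf x-\sum_{m\ne n}\mathbf v_m$ to $\{n\}^+$. When $\mathbf u_n=\mathbf u$, the full conditional of $\xi_n$ is

$$\pi_n^{\mathbf u}(d\xi_n)=Z_{\mathbf u}^{-1}e^{-\gamma\|\mathbf u-\mathbf v_n(\xi_n)\|^2/2}\mu_n(d\xi_n),\qquad e^{-\gamma(\|\mathbf u\|^2+a^2)}\le Z_{\mathbf u}\le1.\tag{2}$$

The lower bound is Jensen's inequality. A *sweep* visits every patch once, in a fixed order. At patch $n$ it applies a kernel $\mathcal K_n^{\mathbf u}$, measurable in $\mathbf u$, that preserves $\pi_n^{\mathbf u}$. The state after $t$ sweeps is $\xi^{(t)}$.

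*Definition 3.1 (Admissible Sampler):* A sampler is admissible with profile $\rho:[1,\infty)\to(0,1]$ if, for every $n$ and $r\ge1$, there is a set $S_{n,r}$ with $\mu_n(S_{n,r})\ge1-1/r$ and the following property. For each $\|\mathbf u\|\le r$, some probability measure $\lambda$ satisfies

$$\mathcal K_n^{\mathbf u}(\xi_n,\cdot)\ge\rho(r)\lambda(\cdot)\quad\text{for all }\xi_n\in S_{n,r}.$$

This is a small-set condition [16], weaker than uniform ergodicity of the patch update. It covers the usual choices.

- The exact Gibbs update $G_n$ has $\rho=1$.
- Metropolis–Hastings (MH) with proposals from the prior satisfies $\mathcal K_n^{\mathbf u}\ge Z_{\mathbf u}\pi_n^{\mathbf u}$. It is admissible by (2), with a profile independent of the dictionary.
- Blockwise MH-within-Gibbs, for instance with Student-t proposals as in [1], is admissible if the priors are uniformly tight and the target and proposal densities are bounded above and below on compact sets, uniformly in $n$ and bounded $\mathbf u$. It suffices to keep the event that every proposal lands in a fixed compact set and is accepted.

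### B. Initialization

The initial law $\nu_{\mathbf x}$ may depend on the data in any way, provided that

$$\mathbb E\,{\rm KL}(\nu_{\mathbf x}\|\mu)\le bN.\tag{3}$$

A draw from the prior has $b=0$. If the priors are finite with all masses at least $e^{-b}$, every start qualifies.

## IV. Locality of the Posterior

Let $R$ be a power of two. An *$R$-grid* is a partition of $\mathbb Z^d$ into cubes of side $R$, obtained by shifting the standard one. Its *cells* $B$ are the nonempty intersections of the cubes with $\Lambda$. We write ${\rm Av}$ for the average over the $R^d$ shifts. Put

$$B^\circ=\{m:\{m\}^+\subset B\},\qquad\partial B=B^+\setminus B^\circ,\qquad\mathcal C=\bigcup_B\partial B=\Lambda\setminus\bigcup_BB^\circ .$$

Each patch lies in at most $3^d$ of the sets $B^+$, and it lies in the *corridor* $\mathcal C$ for at most a fraction $2d/R$ of the shifts. Given $(\mathbf x,\xi_{\mathcal C})$, the variables $\xi_{B^\circ}$ are independent, and the law of each depends only on $(\mathbf x_B,\xi_{\partial B})$.

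*Definition 4.1 (Boundary Effect):* Let

$$\Delta^B=\mathbb E[\mathbf y_B\mid\mathbf x_B,\xi_{\partial B}]-\mathbb E[\mathbf y_B\mid\mathbf x_B],\qquad e(B)=\mathbb E\|\Delta^B\|^2,\qquad D(R)=\frac1N{\rm Av}\sum_Be(B).$$

Thus $D(R)$ measures how much the true boundary atoms would improve the reconstruction of a cell.

*Theorem 4.1 (Decay of the Boundary Effect):*

(i) If $d\le2$, then $D(R)\le C/\sqrt{\log\log R}$ for all $R\ge4$ and all $\gamma\in[\gamma_0,\gamma_1]$.

(ii) In every dimension, $\int_{\gamma_0}^{\gamma_1}D(R)\,d\gamma\le C/R$. Moreover, for $0<\delta\le\gamma_0/2$,
$$D(R)\le{\rm mmse}(\gamma-\delta)-{\rm mmse}(\gamma+\delta)+\frac C{\delta R}.$$

By part (ii), a boundary effect can persist only near a jump of the MMSE. Part (i) rules out such jumps for images.

*Corollary 4.1 (Blockwise Denoising and Continuity):* Let $d\le2$ and $R\ge4$. Averaged over shifts, estimating each $\mathbf y_B$ by $\mathbb E[\mathbf y_B\mid\mathbf x_B]$ has risk per patch at most ${\rm mmse}(\gamma)+C/\sqrt{\log\log R}$. For $\gamma,\gamma'\in[\gamma_0,\gamma_1]$ with $0<|\gamma-\gamma'|\le1/64$,

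$$|{\rm mmse}(\gamma)-{\rm mmse}(\gamma')|\le C\left(\log\log\frac1{|\gamma-\gamma'|}\right)^{-1/2}.$$

In a coherent dictionary, very different atom configurations produce nearly the same signal. The boundary could therefore influence the atoms without influencing the signal estimate. The next lemma excludes this. Let $g$ be the centered Gaussian density on $\mathbb R^m$ with covariance $\gamma^{-1}\mathbf I$.

*Lemma 4.1 (Stable Deconvolution):* For all $m,a',r,\epsilon$ there is $\eta>0$ such that the following holds for every $\gamma\in[\gamma_0,\gamma_1]$. Let $\alpha,\beta$ be probability measures on $\mathbb R^m$ with second moments at most $r$, and let $\kappa$ be a probability measure with $\int e^{\|\mathbf v\|^2/a'^2}d\kappa\le2$. Put $p=\alpha*\kappa*g$ and $q=\beta*\kappa*g$. Then

$$\int\|\nabla\log p-\nabla\log q\|^2\,p\le\eta\quad\Longrightarrow\quad\|\alpha*g-\beta*g\|_{\rm TV}\le\epsilon .$$

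Let $B$ be the cell containing $n$. If $W_n\subset B^\circ$, define

$$F_n=\big\|\mathbb P(\xi_{W_n}\in\cdot\mid\mathbf x_B,\xi_{\partial B})-\mathbb P(\xi_{W_n}\in\cdot\mid\mathbf x_B)\big\|_{\rm TV}.$$

Otherwise let $F_n=1$. Put $\Phi(R)=N^{-1}{\rm Av}\sum_n\mathbb EF_n$.

*Theorem 4.2 (Locality of the Atom Posterior):* For every $\epsilon>0$ there is $R$, depending only on $\epsilon$ and the basic constants, such that $\Phi(R)\le\epsilon$ for all $\gamma\in[\gamma_0,\gamma_1]\setminus\mathcal E$. The set $\mathcal E$ is empty if $d\le2$. If $d\ge3$, it may depend on the model and has Lebesgue measure at most $\epsilon$.

When $W_n\subset B^\circ$, the marginal $\pi_{\mathbf x,W_n}$ is the conditional expectation, given $\mathbf x$, of the first law in $F_n$. Its expected distance from the posterior based on $\mathbf x_B$ alone is therefore at most $\mathbb EF_n$.

## V. MCMC Convergence

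*Definition 5.1 (Local Error):* Let $\mathcal M(H)$ be the set of laws $\mathbb Q$ of $(\xi,\mathbf x)$ that have the same $\mathbf x$-marginal as $\mathbb P$ and satisfy ${\rm KL}(\mathbb Q\|\mathbb P)\le HN$. For such a law, put

$${\rm err}(\mathbb Q)=\frac1N\sum_n\mathbb E\big\|\mathbb Q(\xi_{W_n}\in\cdot\mid\mathbf x)-\pi_{\mathbf x,W_n}\big\|_{\rm TV}.$$

Given a grid, let $\mathbb Q^\sharp$ be the law obtained by keeping $(\mathbf x,\xi_{\mathcal C})$ and redrawing all other variables from their conditional posterior. Let $\|\mathbb Q-\mathbb Q^\sharp\|_B$ be the total variation distance between the two laws of $(\mathbf x,\xi_{B^+})$.

Write $\mathbb Q_t$ for the law of $(\xi^{(t)},\mathbf x)$. Every update preserves $\mathbb P$, so $\mathbb Q_0\in\mathcal M(H)$ implies $\mathbb Q_t\in\mathcal M(H)$ for all $t$.

Lemma 5.1 shows that small relative entropy per patch forces correct local marginals. Lemma 5.2 shows that redrawing large cells makes this entropy small. Lemma 5.3 shows that, at most times, redrawing barely changes the local laws of the chain.

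*Lemma 5.1 (From Entropy to Marginals):* If $\mathbb Q\in\mathcal M(\delta)$, then ${\rm err}(\mathbb Q)\le2\Phi(R)+C\sqrt{R^d\delta}$ for every $R$.

*Lemma 5.2 (Entropy of the Corridor):* If $\mathbb Q\in\mathcal M(H)$, then for $R$-grids ${\rm Av}\,{\rm KL}(\mathbb Q^\sharp\|\mathbb P)\le C(1+H)N/R$.

*Lemma 5.3 (Local Equilibrium):* Let the sampler be admissible and $\mathbb Q_0\in\mathcal M(H)$. For every $\epsilon>0$ and $R$ there is $T_0$, depending only on $\epsilon,R,H,\rho$ and the basic constants, such that for all $T\ge T_0$ and every $R$-grid,

$$\frac1{TN}\sum_{t<T}\sum_B|B|\,\|\mathbb Q_t-\mathbb Q_t^\sharp\|_B\le\epsilon .$$

*Theorem 5.1 (Size-Independent Convergence):* Let the data follow the model of Section II, let the sampler be admissible with profile $\rho$, and let the start satisfy (3). For every $\epsilon>0$ there is $T_0$, depending only on $\epsilon,b,\rho$ and the basic constants, such that

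$$\frac1T\sum_{t<T}{\rm err}(\mathbb Q_t)\le\epsilon\qquad\text{for all }T\ge T_0 .$$

If $d\le2$, this holds for every $\gamma\in[\gamma_0,\gamma_1]$. If $d\ge3$, it holds outside a set of measure at most $\epsilon$ that does not depend on the sampler or its start.

*Theorem 5.2 (Accuracy of a Single Run):* Under the same hypotheses, with the same dependence of $T_0$ and the same provision on $\gamma$, the following hold for $T\ge T_0$.

(i) For any measurable functions $f_n$ of $\xi_{W_n}$ with values in $[0,1]$,
$$\frac1N\sum_n\mathbb E\Big(\frac1T\sum_{t<T}f_n(\xi^{(t)})-\pi_{\mathbf x}(f_n)\Big)^2\le\epsilon .$$

(ii) Clip the coordinates of each $\mathbf y(\xi^{(t)})$ at a suitable level, depending only on $\epsilon$ and the basic constants, and let $\hat{\mathbf y}$ be the average over $t<T$. Then
$$N^{-1}\mathbb E\|\hat{\mathbf y}-\mathbf y\|^2\le{\rm mmse}(\gamma)+\epsilon .$$

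## VI. Discussion

Theorem 5.1 cannot hold for arbitrary data. Let $\Lambda$ be a square, and let the two samples of a patch represent the edges to its right and upper neighbors. Take uniform signs $\xi_n$, and let $\mathbf v_n$ equal $\xi_n$ on the edges of $\Lambda$ at $n$. For $\mathbf x=\mathbf 0$, a sign change on one sublattice turns the posterior into the ferromagnetic Ising model at inverse temperature $\gamma$. Its single-site marginals are uniform.

Start the Gibbs sampler from the all-plus state and update the two sublattices alternately. After $t$ sweeps, a site farther than $2t$ from the border has the same law as on the infinite lattice. By monotonicity, its mean is at least the spontaneous magnetization, which is positive for large $\gamma$ [17]. No number of sweeps independent of $N$ is then sufficient. Our results show that data generated by the model do not produce such traps on an appreciable part of an image.

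The guarantees are averages over positions, sweeps and data, and they concern local marginals only. The bound on $T_0$ is not of practical size: Theorem 4.1 already needs doubly exponential blocks, and Lemma 4.1 is proved by compactness. We do not treat atoms of unbounded support, unknown noise precision, or unknown hyperparameters shared by the whole image. We expect that exceptional noise levels do occur for $d\ge3$, but have not proved it.

## VII. Conclusion

For well-specified sparse Bayesian image models with compactly supported atoms and independent patches, the posterior is locally determined at every noise level, whatever the coherence. Admissible samplers started at bounded entropy per patch therefore reach any fixed average local accuracy in a number of sweeps independent of the image size. In higher dimensions, the only possible obstruction is a jump of the MMSE.

## Appendix A: Locality Proofs

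We begin with two estimates. We have $\|\mathbf y_B\|^2\le3^d\sum_{m\in B^+}\|\mathbf v_m\|^2$ and $|B^+|\le3^d|B|$. Independence, the tail assumption and the Cauchy–Schwarz inequality give $h_0\in(0,1]$, depending only on the basic constants, such that

$$\mathbb E\big[\|\mathbf y_B\|^{2k}e^{\gamma h^2\|\mathbf y_B\|^2}\big]\le C|B|^ke^{Ch^2|B|},\qquad k=1,2,\quad0\le h\le h_0 .\tag{4}$$

In particular, $e(B)\le C|B|$. Next, for $0\le c\le2$ and $0<\gamma'\le2\gamma_1$,

$$I\big(\xi_{\partial B};\,c\,\mathbf y_B+\gamma'^{-1/2}\mathbf z_B\big)\le\frac{\gamma'c^2}2\,\mathbb E\Big\|\sum_{m\in\partial B}\mathbf v_m\Big\|^2\le C|\partial B| .\tag{5}$$

Indeed, conditioning on the other, independent, variables $\xi_m$ can only increase the information, and what remains is a Gaussian channel. Note also that ${\rm Av}\sum_B|\partial B|\le CN/R$.

*Proof of Theorem 4.1(i):* Let $R=MR_0$, with $M$ and $R_0$ powers of two. Subdivide each cell $B$ into cells $B'$ of side $R_0$. A uniform shift of the coarse grid induces a uniform shift of the fine one. Let $\Delta'$ be the concatenation of the vectors $\Delta^{B'}$.

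The $\sigma$-fields

$$\sigma(\mathbf x_{B'})\subset\sigma(\mathbf x_B)\subset\sigma(\mathbf x,\xi_{\Lambda\setminus B^\circ})\subset\sigma(\mathbf x,\xi_{\Lambda\setminus B'^\circ})$$

are nested. The conditional means of $\mathbf y_{B'}$ given the middle two define $\Delta^B$ on $B'$, and those given the outer two define $\Delta^{B'}$. Orthogonality of martingale increments yields

$$\mathbb E\|\Delta'-\Delta^B\|^2=\sum_{B'\subset B}e(B')-e(B)=:\delta_B,\qquad\mathbb E\langle\mathbf y_{B'},\Delta^{B'}\rangle=e(B').\tag{6}$$

Hence $D$ is nonincreasing along powers of two.

We now amplify the true signal slightly while keeping the estimators fixed. Let

$$i(\mathbf x_B,\xi_{\partial B})=\log\frac{p(\mathbf x_B\mid\xi_{\partial B})}{p(\mathbf x_B)},\qquad\psi(h)=\mathbb E\,i(\mathbf x_B+h\mathbf y_B,\xi_{\partial B}),$$

where $p$ denotes densities under $\mathbb P$. Let $p_h$ denote the corresponding densities of $\mathbf x_B+h\mathbf y_B$. By Jensen's inequality,

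$$\psi(h)-I(\xi_{\partial B};\mathbf x_B+h\mathbf y_B)\le\log\iint\frac{p(\mathbf w\mid\xi_{\partial B})\,p_h(\mathbf w)}{p(\mathbf w)}\,d\mathbf w\,d\mu=0 .$$

Since $\psi(0)$ is a mutual information, it is nonnegative. Thus (5) gives

$$\psi(h)-\psi(0)\le C|\partial B|,\qquad0\le h\le1.\tag{7}$$

Differentiating the Gaussian density shows that $\nabla_{\mathbf x}i=\gamma\Delta^B$. Given $\xi$, the shift by $h\mathbf y_B$ has likelihood ratio

$$\mathcal L_B=\exp\big(\sqrt\gamma\,h\langle\mathbf y_B,\mathbf z_B\rangle-\gamma h^2\|\mathbf y_B\|^2/2\big),\qquad\mathbb E[\mathcal L_B^2\mid\xi]=e^{\gamma h^2\|\mathbf y_B\|^2}.$$

It is the product of the $\mathcal L_{B'}$, which are conditionally independent with mean one. Therefore

$$\gamma^{-1}\psi'(h)=\mathbb E[\mathcal L_B\langle\mathbf y_B,\Delta^B\rangle]=\sum_{B'\subset B}\mathbb E[\mathcal L_{B'}\langle\mathbf y_{B'},\Delta^{B'}\rangle]+\mathbb E[\mathcal L_B\langle\mathbf y_B,\Delta^B-\Delta'\rangle].\tag{8}$$

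Take $1\le\tau\le h_0M$ and $0\le h\le\tau/R$. Because $d\le2$, we have $h^2|B|\le\tau^2$ and $h^2|B'|\le(\tau/M)^2\le1$. This is the only use of the dimension.

By (4), (6) and Cauchy–Schwarz, the last term of (8) has absolute value at most $Ce^{C\tau^2}\sqrt{|B|\delta_B}$. For the other terms, the inequality $e^s-1\le se^s$ and (4) give

$$\mathbb E[(\mathcal L_{B'}-1)^2\|\mathbf y_{B'}\|^2]\le Ch^2|B'|^2 .$$

By (6), the term of $B'$ therefore differs from $e(B')$ by at most $Ch|B'|^{3/2}\le C|B'|\tau/M$.

Integrating (8) over $[0,\tau/R]$ and applying (7), we obtain

$$\sum_{B'\subset B}e(B')\le\frac{CR|\partial B|}\tau+\frac{C\tau|B|}M+Ce^{C\tau^2}\sqrt{|B|\delta_B}.$$

Sum over $B$, average over shifts and use Cauchy–Schwarz. For some $C_1\ge1$ depending only on the basic constants,

$$D(R_0)\le\frac{C_1}\tau+\frac{C_1\tau}M+C_1e^{C_1\tau^2}\sqrt{D(R_0)-D(MR_0)}.\tag{9}$$

Given $0<\epsilon<1$, take $\tau=4C_1/\epsilon$, and let $M$ be the least power of two with $M\ge\max(4C_1\tau/\epsilon,\tau/h_0)$. If $D(R_0)>\epsilon$, then (9) forces

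$$D(MR_0)\le D(R_0)-e^{-C/\epsilon^2}.$$

Since $D(1)\le C$, we have $D(M^k)\le\epsilon$ for some $k\le Ce^{C/\epsilon^2}$. By monotonicity, $D(R)\le\epsilon$ whenever $\log\log R\ge C/\epsilon^2$. This proves (i). ∎

*Proof of Theorem 4.1(ii):* Let $m_+(\gamma)$ and $m_-(\gamma)$ be the risks per patch, averaged over shifts, of the estimators $\mathbb E[\mathbf y_B\mid\mathbf x_B]$ and $\mathbb E[\mathbf y_B\mid\mathbf x_B,\xi_{\partial B}]$, respectively. Then

$$m_-\le{\rm mmse}\le m_+,\qquad m_+-m_-=D(R),$$

and the three risks are nonincreasing in $\gamma$.

For a signal of finite variance, $I(\mathbf y_B;\mathbf x_B)$ equals half the integral of its MMSE over precisions in $[0,\gamma]$ [18]. Apply this to both terms of

$$I(\xi_{\partial B};\mathbf x_B)=I(\mathbf y_B;\mathbf x_B)-I(\mathbf y_B;\mathbf x_B\mid\xi_{\partial B}).$$

With (5), it gives $\int_0^{2\gamma_1}(m_+-m_-)\le C/R$, which contains the first claim. Furthermore,

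$$m_+(\gamma)\le\delta^{-1}\int_{\gamma-\delta}^\gamma m_+\le{\rm mmse}(\gamma-\delta)+\frac C{\delta R}.$$

In the same way, $m_-(\gamma)\ge{\rm mmse}(\gamma+\delta)-C/(\delta R)$. Subtracting proves the second claim. ∎

*Proof of Corollary 4.1:* The first statement follows from $0\le m_+-{\rm mmse}\le D(R)$.

The derivative in $\gamma$ of the MMSE of a cell is $-\mathbb E\,{\rm tr}\big({\rm Cov}(\mathbf y_B\mid\mathbf x_B)^2\big)$ [19]. Its absolute value is at most $\mathbb E\|\mathbf y_B\|^4\le C|B|^2$. Thus $m_+$ is $CR^2$-Lipschitz. The second statement follows by taking $R\ge4$ within a factor two of $|\gamma-\gamma'|^{-1/3}$. ∎

*Proof of Lemma 4.1:* Suppose the claim fails. Then there is a sequence $(\alpha_j,\beta_j,\kappa_j,\gamma_j)$ along which the integral tends to zero while the distance exceeds $\epsilon$. The moment bounds give tightness, so we may assume weak convergence to $(\alpha,\beta,\kappa,\gamma)$. The limit $\kappa$ obeys the same exponential moment bound.

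The densities $p_j,q_j$ and their gradients converge pointwise to the positive smooth densities $p,q$ and their gradients. By Fatou's lemma, $\nabla\log p=\nabla\log q$, and so $p=q$. Taking Fourier transforms gives $(\hat\alpha-\hat\beta)\hat\kappa=0$.

The function $\hat\kappa$ is real analytic and equals one at the origin, so it is nonzero on a dense set. By continuity, $\hat\alpha=\hat\beta$. The densities $\alpha_j*g_j$ and $\beta_j*g_j$ therefore converge pointwise to the same density. By Scheffé's lemma their distance tends to zero, a contradiction. ∎

*Proof of Theorem 4.2:* Suppose $W=W_n\subset B^\circ$, and put $U=W^+\subset B$. Write

$$\mathbf x_U=\mathbf V+\mathbf V'+\gamma^{-1/2}\mathbf z_U,$$

where $\mathbf V=\sum_{m\in W}\mathbf v_m$ and $\mathbf V'$ is the contribution to $U$ of all other patches. By convexity, the law $\kappa$ of $\mathbf V$ satisfies the hypothesis of Lemma 4.1 with $a'=(2\ell+1)^da$.

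Let $\alpha$ be the conditional law of $\mathbf V'$ given $(\mathbf x_{B\setminus U},\xi_{\partial B})$, and $\beta$ its conditional law given $\mathbf x_{B\setminus U}$. The atoms of $W$ are supported in $U$. Hence $(\xi_W,\mathbf z_U)$ is independent of $(\mathbf V',\mathbf x_{B\setminus U},\xi_{\partial B})$.

The two conditional densities of $\mathbf x_U$ are consequently $p=\alpha*\kappa*g$ and $q=\beta*\kappa*g$. Their logarithmic gradients differ by $\gamma\Delta^B_U$, so

$$\mathbb E\int\|\nabla\log p-\nabla\log q\|^2p=\gamma^2\,\mathbb E\|\Delta_U^B\|^2 .$$

The two corresponding joint laws of $(\xi_W,\mathbf x_U)$ are at distance $\|\alpha*g-\beta*g\|_{\rm TV}$. Their conditional laws given $\mathbf x_U$ are the two laws in $F_n$. The expected distance between conditional laws is at most twice the distance between the joint laws.

The second moments of $\alpha$ and $\beta$ have expectation at most $C$. Lemma 4.1 and Markov's inequality now give, for any $\epsilon',r>0$,

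$$\mathbb EF_n\le2\epsilon'+\frac Cr+\frac{C\,\mathbb E\|\Delta^B_U\|^2}{\eta}.$$

Here $\eta$ depends only on $\epsilon',r$ and the basic constants, since the dimension $P|U|$ is bounded.

Each patch belongs to at most $(2\ell+3)^d$ sets $W_n^+$, and $W_n\not\subset B^\circ$ for at most a fraction $C/R$ of the shifts. Therefore

$$\Phi(R)\le2\epsilon'+C/r+C/R+CD(R)/\eta .$$

Choose $\epsilon'$, then $r$, then $R$. For $d\le2$, apply Theorem 4.1(i). For $d\ge3$, take $\mathcal E=\{\gamma:D(R)>R^{-1/2}\}$, whose measure is at most $CR^{-1/2}$ by Theorem 4.1(ii). ∎

## Appendix B: MCMC Convergence Proofs

We use the following form of Shearer's inequality [20]. If $\lambda$ is a product measure and the weights $w_A\ge0$ satisfy $\sum_{A\ni n}w_A\le w$ for every $n$, then

$$\sum_Aw_A\,{\rm KL}(\nu_A\|\lambda_A)\le w\,{\rm KL}(\nu\|\lambda).\tag{10}$$

It applies to $\mathbb P$, which is a product measure in the coordinates $(\xi_n,\mathbf z_n)$, where $\mathbf z=\sqrt\gamma(\mathbf x-\mathbf y(\xi))$.

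For $\mathbb Q\in\mathcal M(H)$ and $r>1$, the inequality $\mathbb E_{\mathbb Q}f\le{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$ gives

$$\sum_n\mathbb E_{\mathbb Q}\|\mathbf v_n\|^2\le a^2(H+1)N,\qquad\sum_n\mathbb Q(\xi_n\notin S_{n,r})\le\frac{(H+1)N}{\log r}.\tag{11}$$

Finally, let $Z=\int e^{-\gamma\|\mathbf x-\mathbf y\|^2/2}d\mu$. For any law $\nu$ of $\xi$,

$${\rm KL}(\nu\|\pi_{\mathbf x})={\rm KL}(\nu\|\mu)+\tfrac\gamma2\,\mathbb E_\nu\|\mathbf x-\mathbf y\|^2+\log Z .\tag{12}$$

Here $Z\le1$, and $\mathbb E\log Z\ge-CN$ by Jensen's inequality.

*Proof of Lemma 5.1:* Fix a grid. Let $k_B$ be the relative entropy between the laws of $(\mathbf x_B,\xi_{\partial B})$ under $\mathbb Q$ and $\mathbb P$. These variables are functions of the coordinates in $B^+$, so (10) gives $\sum_Bk_B\le3^d\delta N$.

Let $k'_B$ be the $\mathbb Q$-expected relative entropy between the two conditional laws of $\xi_{B^\circ}$ given $(\mathbf x,\xi_{\mathcal C})$. Under $\mathbb P$ the cells are conditionally independent. The chain rule and (10) give $\sum_Bk'_B\le\delta N$.

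If $W_n\subset B^\circ$, convexity and Pinsker's inequality give

$$\mathbb E\big\|\mathbb Q(\xi_{W_n}\in\cdot\mid\mathbf x)-\mathbb P(\xi_{W_n}\in\cdot\mid\mathbf x_B)\big\|_{\rm TV}\le\sqrt{k'_B}+\mathbb E_{\mathbb Q}F_n\le\sqrt{k'_B}+\sqrt{k_B}+\mathbb E_{\mathbb P}F_n .$$

With $\mathbb P$ in place of $\mathbb Q$, the left side is at most $\mathbb E_{\mathbb P}F_n$. For all other $n$, the error is at most $1=F_n$. Use the triangle inequality and average over $n$ and the shifts. Jensen's inequality and $|B|\le R^d$ give the claim. ∎

*Proof of Lemma 5.2:* Let $\nu_{\mathbf x}=\mathbb Q(\xi\in\cdot\mid\mathbf x)$. By the chain rule,

$${\rm KL}(\mathbb Q^\sharp\|\mathbb P)=\mathbb E\,{\rm KL}(\nu_{\mathbf x,\mathcal C}\|\mu_{\mathcal C})-\mathbb E_{\mathbb Q}\log\frac{d\pi_{\mathbf x,\mathcal C}}{d\mu_{\mathcal C}}.\tag{13}$$

By (12), $\mathbb E\,{\rm KL}(\nu_{\mathbf x}\|\mu)\le(H+C)N$. By (10), the shift average of the first term of (13) is therefore at most $2d(H+C)N/R$.

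For the second term, let $\xi'$ be an independent posterior draw given $\mathbf x$. Then $(\xi',\mathbf x)$ has law $\mathbb P$, and $\mathbf z'=\sqrt\gamma(\mathbf x-\mathbf y(\xi'))$ is standard Gaussian. Put

$$\mathbf w=\sqrt\gamma\sum_{m\in\mathcal C}\big(\mathbf v_m(\xi'_m)-\mathbf v_m(\xi_m)\big),$$

which is supported in $\mathcal C^+$. By the definition of the posterior,

$$\frac{d\pi_{\mathbf x,\mathcal C}}{d\mu_{\mathcal C}}(\xi_{\mathcal C})=\int e^{-\langle\mathbf z',\mathbf w\rangle-\|\mathbf w\|^2/2}\,\pi_{\mathbf x}(d\xi').$$

Jensen's inequality bounds the second term of (13), including its sign, by

$$\mathbb E\big[\|\mathbf z'_{\mathcal C^+}\|^2+\|\mathbf w\|^2\big]\le C\sum_{m\in\mathcal C}\big(1+\mathbb E_{\mathbb Q}\|\mathbf v_m\|^2\big).$$

By (11), its shift average is at most $C(1+H)N/R$. ∎

*Proof of Lemma 5.3:* We first record a small-set inequality. Let $\pi$ and $\nu=f\pi$ be probability measures. Let $\mathcal K$ be a kernel with $\mathcal K(\xi,\cdot)\ge c\lambda$ for $\xi\in S$, where $\lambda$ is a probability measure. Then for every function $f'\ge0$,

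$$\|\nu-\pi\|_{\rm TV}\le\nu(S^c)+\pi(S^c)+\frac1c\iint|f(\xi)-f'(\xi')|\,\pi(d\xi)\mathcal K(\xi,d\xi').\tag{14}$$

To see this, let $\bar f=\int f'd\lambda$. By Jensen's inequality, the last term is at least $\int_S|f-\bar f|\,d\pi$. If $\bar f\ge1$, write the distance as $\int(1-f)_+d\pi$. Otherwise write it as $\int(f-1)_+d\pi$. In either case (14) follows.

*Step 1: single patches.* Let $\mathbb Q_{t,n}$ be the law just before patch $n$ is updated in sweep $t+1$. Let $J_{t,n}\ge0$ be the decrease of ${\rm KL}(\cdot\|\mathbb P)$ in that update, so that $\sum_{t,n}J_{t,n}\le HN$. Put

$$\eta_{t,n}=\|\mathbb Q_{t,n}-\mathbb Q_{t,n}G_n\|_{\rm TV}.$$

Condition on $\mathbf x$ and all other patches. Let $f$ and $f'$ be the densities of $\xi_n$ with respect to $\pi_n^{\mathbf u}$ before and after the update. The conditional entropy decrease is

$$j=\iint f(\xi_n)\log\frac{f(\xi_n)}{f'(\xi_n')}\,\pi_n^{\mathbf u}(d\xi_n)\mathcal K_n^{\mathbf u}(\xi_n,d\xi_n'),$$

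and $\mathbb Ej=J_{t,n}$. Since the kernel preserves $\pi_n^{\mathbf u}$, this is a relative entropy between probability measures. By Pinsker's inequality, the double integral in (14) is at most $\sqrt{2j}$.

Let $1<r_1\le r_2$. On the event $\|\mathbf u_n\|\le r_1$, apply (14) with $S=S_{n,r_2}$ and use (2). This gives

$$\eta_{t,n}\le\mathbb Q_{t,n}(\|\mathbf u_n\|>r_1)+\mathbb Q_t(\xi_n\notin S_{n,r_2})+\frac{e^{\gamma_1(r_1^2+a^2)}}{r_2}+\frac{\sqrt{2J_{t,n}}}{\rho(r_2)} .$$

The residual $\mathbf u_n$ involves only nearby data and nearby contributions from times $t$ and $t+1$. By (11), the average $\bar\eta$ of $\eta_{t,n}$ over $t<T$ and $n$ satisfies

$$\bar\eta\le\frac{C(1+H)}{r_1^2}+\frac{H+1}{\log r_2}+\frac{e^{\gamma_1(r_1^2+a^2)}}{r_2}+\frac{\sqrt{2H/T}}{\rho(r_2)}.\tag{15}$$

Choosing $r_1$, then $r_2$, then $T$ makes $\bar\eta$ arbitrarily small, uniformly over models.

*Step 2: cells.* Fix $t$ and $B$, and put $\sigma_B=\sum_{m\in B^+}\eta_{t,m}$. Let $\Gamma$ be the law of $(\mathbf x,\xi_{B^+})$ under $\mathbb Q_t$.

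The update at $m$ leaves $\mathbb Q_{t,m}G_m$ unchanged, so it moves $\mathbb Q_{t,m}$ by at most $2\eta_{t,m}$. Updates outside $B^+$ do not change the law of $(\mathbf x,\xi_{B^+})$. That law therefore stays within $2\sigma_B$ of $\Gamma$ during the sweep. For $n\in B^\circ$, the kernel $G_n$ uses only these variables. Hence

$$\|\Gamma-\Gamma G_n\|_{\rm TV}\le5\sigma_B .$$

Now condition on $(\mathbf x,\xi_{\partial B})$. Let $\pi$ be the conditional posterior of $\xi_{B^\circ}$, and let $f\pi$ be its conditional law under $\Gamma$. Let $\mathcal K$ apply each $G_n$, $n\in B^\circ$, once. The triangle inequality along a stationary run of these updates gives

$$\iint|f(\xi)-f(\xi')|\,\pi(d\xi)\mathcal K(\xi,d\xi')\le2\sum_{n\in B^\circ}\|f-G_nf\|_{L^1(\pi)} .$$

The expectation of the right side is at most $20R^d\sigma_B$.

Let $\mathbf u_B$ be the restriction of $\mathbf x-\sum_{m\in\partial B}\mathbf v_m$ to $B$, and suppose $\|\mathbf u_B\|\le r_3$. As in (2), $\pi\le c_1\mu_{B^\circ}$, where $c_1$ depends only on $r_3,R$ and the basic constants. For $r_4\ge2a$, let

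$$S=\{\|\mathbf v_n\|\le r_4\text{ for all }n\in B^\circ\}.$$

Each of these conditions has prior probability at least $1/2$. Within $S$, every transition of $G_n$ has density at least $\exp(-\gamma_1(r_3+R^dr_4)^2/2)$ with respect to $\mu_n$. So $\mathcal K(\xi,\cdot)\ge c_2\,\mu_{B^\circ}(\cdot\mid S)$ on $S$, where $c_2>0$ depends only on $r_3,r_4,R$ and the basic constants. By (14),

$$\|\mathbb Q_t-\mathbb Q_t^\sharp\|_B\le\mathbb Q_t(\|\mathbf u_B\|>r_3)+\mathbb Q_t(S^c)+c_1\mu(S^c)+20R^d\sigma_B/c_2 .$$

By (11) and Markov's inequality, the quantity in the lemma is at most

$$CR^d\left(\frac{1+H}{r_3^2}+\frac{1+H+c_1}{r_4^2}+\frac{R^d\bar\eta}{c_2}\right).$$

Choose $r_3$, then $r_4$, and finally use (15). ∎

*Proof of Theorem 5.1:* Under (3), the argument for (11), with $\mu$ as reference measure, gives $\mathbb E\|\mathbf y(\xi^{(0)})\|^2\le C(1+b)N$. By (12), $\mathbb Q_0\in\mathcal M(H)$ with $H=C(1+b)$. This is the only property of the start that we use.

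Choose $R$ from Theorem 4.2 with tolerance $\epsilon/6$. This fixes the exceptional set, independently of $H$ and $\rho$. Now form $\mathbb Q_t^\sharp$ on a second grid, of side $R'$. A window $W_n$ fails to lie in one of its cells for at most a fraction $C/R'$ of the shifts. Therefore

$${\rm err}(\mathbb Q_t)\le\frac C{R'}+{\rm Av}\,{\rm err}(\mathbb Q_t^\sharp)+{\rm Av}\,\frac1N\sum_B|B|\,\|\mathbb Q_t-\mathbb Q_t^\sharp\|_B .$$

Lemmas 5.1 and 5.2, with Jensen's inequality, bound the middle term by

$$\epsilon/3+C\sqrt{R^d(1+H)/R'}.$$

Choose $R'$ so that the first two terms sum to at most $2\epsilon/3$. By Lemma 5.3, the time average of the last term is at most $\epsilon/3$ for all $T\ge T_0$. ∎

*Proof of Theorem 5.2:* Put $\tilde f_n=f_n-\pi_{\mathbf x}(f_n)$ and fix a time $s$. Given the run, draw independent bits $\zeta_n$ with means $f_n(\xi^{(s)})$. For $t\ge s$,

$$\begin{aligned}\mathbb E[\tilde f_n(\xi^{(s)})\tilde f_n(\xi^{(t)})]&=\mathbb E[(\zeta_n-\pi_{\mathbf x}(f_n))\tilde f_n(\xi^{(t)})]\\&\le\mathbb E\big\|{\rm Law}(\xi^{(t)}_{W_n}\mid\mathbf x,\zeta)-\pi_{\mathbf x,W_n}\big\|_{\rm TV}.\end{aligned}\tag{16}$$

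Given $(\mathbf x,\zeta)$, the run after time $s$ is the same chain, started from $\nu_{\mathbf x,\zeta}={\rm Law}(\xi^{(s)}\mid\mathbf x,\zeta)$. Since $\zeta$ consists of $N$ bits,

$$\mathbb E\,{\rm KL}(\nu_{\mathbf x,\zeta}\|\pi_{\mathbf x})={\rm KL}(\mathbb Q_s\|\mathbb P)+I(\xi^{(s)};\zeta\mid\mathbf x)\le(H+1)N .$$

Represent $(\mathbf x,\zeta)$ in law as $(\mathbf x,\zeta(\mathbf x,\omega))$, with $\omega$ uniform and independent of $\mathbf x$. Each $\omega$ then defines a data-dependent start. By Markov's inequality, its joint law lies in $\mathcal M((H+1)/\epsilon')$ except with probability $\epsilon'$ over $\omega$.

Apply the proof of Theorem 5.1 to these starts, with tolerance $\epsilon'$, and let $T_1$ be the resulting number of sweeps. After averaging (16) over $n$, its sum over $s\le t<T$ is at most $2\epsilon'T+T_1$. Expanding the square bounds the left side of (i) by $4\epsilon'+2T_1/T$. This proves (i).

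For (ii), let $\mathbf y^{[c]}$ denote $\mathbf y$ clipped coordinatewise to $[-c,c]$. Each coordinate in patch $n$ is a function of $\xi_{W_n}$. Applying (i) to the $P$ rescaled coordinates, with a sufficiently small tolerance, gives

$$N^{-1}\mathbb E\|\hat{\mathbf y}-\mathbb E[\mathbf y^{[c]}\mid\mathbf x]\|^2\le\epsilon/4 .$$

The fourth moment bound in (4) gives $N^{-1}\mathbb E\|\mathbf y-\mathbf y^{[c]}\|^2\le C/c^2$, which is at most $\epsilon/4$ for large $c$. Thus $N^{-1}\mathbb E\|\hat{\mathbf y}-\mathbb E[\mathbf y\mid\mathbf x]\|^2\le\epsilon$. Given $\mathbf x$, the run is independent of the true signal, so this quantity equals the excess risk. ∎
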